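# Optimal Recovery of Canonical Models in Personalized Federated Learning from Few Examples per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalization becomes interpretable when every client is described as a mixture of $K$ shared "canonical models", as in the PPFL framework of Di, Yang, Ye and Chang. We determine how accurately these models can be recovered from small local data sets. We assume that a share $\alpha$ of the membership in each canonical model belongs to pure clients. These clients are not marked, and the others may mix arbitrarily. With $n$ examples on each of $M$ clients and bounded noise, the minimax error has order

$$\min\Big\{1,\ \frac{\ln^2(1/\alpha)}{\sqrt{n\,\min\{n,\ln M\}^3}}\Big\},$$

once $M$ exceeds a threshold that is polynomial in the problem size for fixed $\alpha$. The constants depend neither on $K$ nor on the dimension. Thus, given enough clients, $\Theta(\ln(1/\alpha)/\sqrt\varepsilon)$ examples per client are necessary and sufficient for accuracy $\varepsilon$. Earlier guarantees based on pure clients ask for order $\varepsilon^{-2}$ examples, times a factor that grows with $K$. A three-round federated algorithm attains the rate, and it runs in polynomial time if either the memberships or the canonical models are well conditioned. It also produces client weights with which a model of any architecture can be trained on one latent data source.

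## 1 Introduction

Personalized federated learning (FL) fits a model to each client without pooling raw data. In medicine and marketing, the analyst also wants to learn what kinds of clients there are. Di et al. (2025) proposed Population Personalized Federated Learning (PPFL) for this purpose. It represents the population by $K$ canonical models and each client by a membership vector in the simplex. In their experiments, the learned memberships approach the proportions that generated the data.

Their convergence theory concerns stationary points, so it does not say whether the learned canonical models are the true ones. The training objective cannot settle this alone. For linear models, dilate the canonical models by a factor $r>1$ about their center and shrink the memberships by the same factor. Every prediction is unchanged, and the Laplacian penalty is divided by $r^2$.

The usual remedy is to assume that some clients are pure, so that the canonical models are the extreme points of the population. But a client with $n$ examples is located only to within about $n^{-1/2}$ in each direction, and the clients that look most extreme are mostly those with the largest noise. We ask how far a large number of clients can make up for this.

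### 1.1 Related Work

**Clustered and mixture FL.** Recovery guarantees for clustered FL and mixed regression assume that every client is pure (Ghosh et al., 2020; Kong et al., 2020). For mixed clients, Marfoq et al. (2021) prove convergence to stationary points. Salehi et al. (2026) study the recovery of experts from client mixtures. They find an error floor without anchors, and an error decaying like $n^{-1/2}$ with them.

**Estimating a latent simplex.** The same problem arises in topic modeling, where a client is a document. Nguyen (2015) gives upper bounds that vanish only if $n\to\infty$, and lower bounds that vanish as $M\to\infty$. This leaves open what many short documents can achieve. Chen et al. (2023) obtain an error of order $\sqrt{\ln(\max\{n,M\})/n}$ under a scattering condition. The efficient algorithms of Bhattacharyya and Kannan (2020) and Bakshi et al. (2021) use nearly pure points. Their error is a polynomial in $K$ times the noise level, which here is $n^{-1/2}$.

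**Moment methods.** Three examples per client suffice if all clients are pure, or if the memberships are Dirichlet with known total concentration (Anandkumar et al., 2014). Two suffice if each source has an outcome that no other source produces (Arora, Ge and Moitra, 2012). We make none of these assumptions. Li et al. (2015) learn arbitrary mixing laws in transportation distance, with $n$ polynomial and $M$ exponential in $K$. For a population of coins, the Wasserstein rate is $\max\{1/n,1/\sqrt{n\ln M}\}$ in the range of $n$ covered by Vinayak et al. (2019). We show that extreme points can be learned faster than the whole law.

**Borrowed techniques.** The quadratic gain of Chebyshev polynomials at the edge of a support is classical. It appears in the analysis of the Lanczos method (Kuczyński and Woźniakowski, 1992) and of Lasserre's measure-based bounds (Laurent and Slot, 2021). Isolating a component by a Gaussian contraction and a top eigenvector follows Ma et al. (2016); see also Bhattacharyya et al. (2024). Our selection step adapts the "robust loners" of Arora, Ge, Kannan and Moitra (2012). Unbiased polynomial estimators and moment-matching priors are standard in functional estimation (Wu and Yang, 2019).

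### 1.2 Contribution

Our algorithm never estimates an individual membership. It gives each client a signed weight whose conditional expectation is a nonnegative polynomial in the client's membership. This polynomial concentrates near one vertex of the simplex, so a weighted average over the population acts as one nearly pure client with abundant data.

- **Interpretability.** With unlimited clients, $n$ examples each determine the canonical models to within $\Theta(\ln^2(1/\alpha)/n^2)$, uniformly in $K$. No finite $n$ guarantees exact identification (Theorem 2.1).
- **Flexibility.** The results cover linear models, mixtures of nonlinear outputs, and mixtures of data sources. In the last case the weights can be used to train any model class (Corollary 3.1).
- **An algorithm with optimal guarantees.** We determine the minimax rate jointly in $n$, $M$ and $\alpha$ (Theorems 3.1 and 3.2). We also determine it for membership densities that are bounded below, where no client need be pure (Corollary 3.2).

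## 2 Canonical Models of a Heterogeneous Population

### 2.1 Formulation

The $M$ clients are independent and identically distributed. Each has a data distribution and an unobserved membership vector $\mathbf c$ in the simplex $\Delta^K$, where $K\ge2$. Given the client, its examples $Z_1,\dots,Z_n$ are i.i.d. A known map $\phi$ produces $X_j=\phi(Z_j)\in\mathbb R^d$ with

$$\mathbb E[X_j\mid\text{client}]=\Theta\mathbf c,\qquad \operatorname{Cov}(X_j\mid\text{client})\preceq\sigma^2I. \tag{1}$$

The columns $\theta_1,\dots,\theta_K$ of $\Theta$ are the canonical models. We assume that they are linearly independent. Affine independence is enough after appending a constant coordinate to $\phi$.

**Assumption 2.1 (Purity).** For some $0<\alpha\le1/16$ and $0\le\delta\le1/4$,
$$\mathbb P(c_k\ge1-\delta)\ \ge\ \alpha\,\mathbb E[c_k]\ >\ 0\qquad\text{for all }k\in[K].$$

The case $\delta=0$ corresponds to exactly pure clients. For $\delta>0$, every Dirichlet law with total concentration $a$ satisfies the inequality with $\alpha=\delta^a$, whatever $K$ is. Indeed, the size-biased law of $c_k$ stochastically dominates $\mathrm{Beta}(1,a)$. The assumption is also preserved under mixing of membership laws.

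We measure error in membership coordinates. With $\Theta^+$ the pseudo-inverse and $\|\cdot\|$ the Euclidean norm, let

$$\|x\|_\Theta=\|\Theta^+x\|_1+\|x-\Theta\Theta^+x\|,\qquad \operatorname{err}(\hat\Theta,\Theta)=\min_{\text{permutations }\varpi}\ \max_k\|\hat\theta_{\varpi(k)}-\theta_k\|_\Theta .$$

A small error means that the total contamination by all other canonical models is small. Throughout, $L=\ln(1/\alpha)$, $R=\mathbb E[\mathbf c\mathbf c^\top]$, and $C$ is a universal constant whose value may change between occurrences.

### 2.2 Instances with Different Canonical Models

**Linear models.** Suppose $\mathbb E[y\mid x,\text{client}]=x^\top\Theta\mathbf c$ and the clients share a known matrix $\Sigma_x=\mathbb E[xx^\top]$. Take $\phi(x,y)=\Sigma_x^{-1}xy$. The two PPFL architectures coincide in this case.

**Mixtures of outputs.** Suppose $\mathbb E[y\mid x,\text{client}]=\sum_kc_kf_k(x)$, with a common covariate law and arbitrary functions $f_k$. This is the first PPFL architecture. For a fixed feature extractor $\psi$, take $\phi(x,y)=y\psi(x)$. Then $\theta_k=\mathbb E[f_k(x)\psi(x)]$.

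**Mixtures of sources.** Suppose the client's distribution is $\sum_kc_kP_k$, as in the synthetic experiments of Di et al. The sources may differ in both covariates and labels. Any bounded $\phi$ with linearly independent means $\theta_k=\mathbb E_{P_k}\phi$ can be used.

### 2.3 Identifiability

Unlimited clients reveal exactly the law of one local data set. The following theorem states what this law determines. All proofs are in Section O1.

**Theorem 2.1.** *Let $\rho_\infty=\min\{1,\ \delta+L^2/n^2\}$.*

*(a) Suppose $\rho_\infty\le1/C$. If two populations satisfy Assumption 2.1 and give the same law to $(X_1,\dots,X_n)$, then they have the same $K$, and $\operatorname{err}(\Theta',\Theta)\le C\rho_\infty$.*

*(b) For all $K\ge2$ and $n\ge1$, there are two mixtures of sources that satisfy Assumption 2.1, give the same law to $(Z_1,\dots,Z_n)$, and have $\operatorname{err}(\Theta',\Theta)\ge\rho_\infty/C$.*

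**Remark 2.1.** For $\delta=0$ and small $\varepsilon$, the local sample size needed for accuracy $\varepsilon$ is therefore $\Theta(L/\sqrt\varepsilon)$. It stays bounded as $K\to\infty$. At a fixed noise level, such a sample can be too small even to assign a pure client to its cluster.

## 3 Algorithm for Recovering the Canonical Models

### 3.1 Algorithm Design

There are three difficulties. Memberships are unobserved, so only low-degree polynomials of them can be estimated without bias. Each vertex may carry only about a $1/K$ fraction of the population. Finally, the directions of the vertices are unknown.

For the first, let $T_m$ be the Chebyshev polynomial and use the Fejér polynomial

$$F_m(t)=\frac{1-T_m(t)^2}{m^2(1-t^2)} .$$

It is even, nonnegative on $\mathbb R$, at most $1$ on $[-1,1]$, and of degree $2m-2$. For $t\in\mathbb R$ and $s>0$,

$$(1-t^2)F_m(t)\le m^{-2},\qquad F_m(\cosh s)=\Big(\frac{\sinh ms}{m\sinh s}\Big)^2\le e^{2ms}, \tag{2}$$

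and $F_m$ increases on $[1,\infty)$. For a polynomial $f(t)=\sum_jf_jt^j$ of degree at most $r$, put

$$\tilde f(\xi_1,\dots,\xi_r)=\sum_jf_j\,S_j(\xi_1,\dots,\xi_r)\Big/\binom rj ,$$

where $S_j$ is the elementary symmetric polynomial. If the $\xi_i$ are independent with mean $t$, then $\mathbb E\tilde f=f(t)$.

For the second difficulty, we multiply $F_m$ by the square of a linear function, chosen by an eigenvalue computation. This removes the dependence of the degree on $K$. For the third, we try random directions at low degree and then refine $K$ directions at full degree.

Every expectation below is estimated entrywise by a median of means, so the server needs only sums over blocks of clients. The bounds $B$, $w$ and $\kappa$ are defined in Section 3.2.

> **Algorithm 1.** Input: a degree $m$. Set $\mu=\alpha w/(4d)$ and split the clients into three equal groups.
>
> 1. On group 1, form a symmetric estimate $\hat\Sigma$ of $\Sigma=\mathbb E[X_1X_2^\top]$. Let $V$ hold its orthonormal eigenvectors with eigenvalues above $\mu/2$, and take $K$ to be their number. Set $\hat\Omega=V^\top\hat\Sigma V$ and $Y_j=V^\top X_j$.
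> 2. Draw $\lceil K^{C\kappa}\rceil$ vectors from each of $\mathcal N(0,I)$ and $\mathcal N(0,\hat\Omega^{-1})$, and normalize them. For each resulting $v$, run Filter$(v,\lceil100L\rceil)$ on group 2. Let $\mathcal X$ collect the projections $V^\top\hat x$ of the returned points.
> 3. Let $x_1,\dots,x_K$ be the output of Select$(\mathcal X,1/200)$.
> 4. For each $k$, let $v_k$ be the shortest vector with $|v_k^\top x_j-\mathbb 1\{j=k\}|\le1/20$ for all $j$. Run Filter$(v_k/\|v_k\|,m)$ on group 3. Output its weight $W_k$ and its point $\hat\theta_k$.

> **Filter$(v,m)$.** Set $\varepsilon=L^2/m^2$. For $b=B,\ (1-\varepsilon)B,\ (1-\varepsilon)^2B,\dots$, while $b\ge1/(4\sqrt K)$:
>
> 1. Each client computes $G=\tilde F_m(v^\top Y_4/b,\dots,v^\top Y_n/b)$.
> 2. The server estimates $\mathbb E[G\,Y_1\otimes Y_2]$ and $\mathbb E[G\,Y_1\otimes Y_2\otimes X_3]$. For any $u$, contraction with $u\otimes u$ gives estimates $\hat{\mathbb E}[W]$ and $\hat{\mathbb E}[WX_3]$, where $W=(u^\top Y_1)(u^\top Y_2)G$.
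> 3. The server maximizes $\hat{\mathbb E}[W]$ over $u^\top\hat\Omega u=1$. If the maximum is at least $3$, it returns $W$ and $\hat x=\hat{\mathbb E}[WX_3]/\hat{\mathbb E}[W]$.

> **Select$(\mathcal X,\eta)$.** Measure distances in the norm $\|\cdot\|_{\mathcal X}$ with unit ball $\operatorname{conv}(\mathcal X\cup-\mathcal X)$. Keep $x\in\mathcal X$ if its distance from $\operatorname{conv}\{y\in\mathcal X:\|y-x\|_{\mathcal X}\ge8\eta\}$ exceeds $3\eta$. Return a maximal set of kept points with pairwise distances greater than $1$.

Select consists of linear programs. All directions and thresholds for one group can be processed together, so each client is contacted once.

### 3.2 Convergence Analysis

Finite-sample bounds require a scale.

**Assumption 3.1 (Scale).** The smallest singular value of $\Theta$ is at least $1$, and $\|\theta_k\|\le B$ and $\mathbb E[c_k]\ge w$ for all $k$. Here $B,\sigma\ge2$ and $0<w\le1/K$.

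The first condition is a normalization of $\phi$. Write

$$\Lambda=\frac{dnB\sigma}{\alpha w},\qquad \Gamma_m=\min\Big\{\exp\big(C(\sigma^2m^4/n)^{1/3}\big),\ \sigma^{Cm}\Big\}.$$

Let $\kappa\le dB^2$ be an upper bound on the smaller of the condition numbers of $R$ and $\Theta^\top\Theta$. The choice $\kappa=dB^2$ is always valid. In the guarantee below, $\kappa$ affects only the running time.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. Let $m$ be an integer with $100L\le m\le(n-1)/2$ and $\delta\le L^2/m^2$. If*

$$M\ge\Lambda^C\big((\sigma K)^{CL}+\Gamma_m\big),$$

*then with probability at least $0.99$ Algorithm 1 finds $K$ and*

$$\operatorname{err}(\hat\Theta,\Theta)\le37L^2/m^2 .$$

*Its running time is $\operatorname{poly}(M,\Lambda)\,K^{O(\kappa)}$.*

For constant purity, accuracy and $\kappa$, this is a polynomial-time algorithm that uses a constant number of examples per client. The canonical models of interest may be much richer than $\phi$. Since $W_k$ does not use $Z_3$, that example is free for training them.

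**Corollary 3.1.** *Consider a mixture of sources, on the success event of Theorem 3.1 and with the outputs relabeled. Let $\mathcal F$ be any finite model class, let $\ell$ be a loss with values in $[0,1]$, and put $\mathcal L_k(f)=\mathbb E_{P_k}\ell(f,Z)$. Let $\hat f_k$ minimize the sum of $W_k\,\ell(f,Z_3)$ over $M'$ fresh clients. Then*

$$\mathbb E\,\mathcal L_k(\hat f_k)-\min_{f\in\mathcal F}\mathcal L_k(f)\le\frac{36L^2}{m^2}+\sqrt{\frac{\Lambda^C\,\Gamma_m\ln(2|\mathcal F|)}{M'}} .$$

Choosing the largest affordable degree is optimal. For a class of populations, let $\mathcal R$ be the infimum of all $r$ such that some estimator has $\operatorname{err}\le r$ with probability at least $0.9$ throughout the class. The estimator may pool all data and use unlimited computation.

**Theorem 3.2.** *Consider the class defined by (1) and Assumptions 2.1 and 3.1, with $2\le K\le d$. If $M\ge\Lambda^C(\sigma K)^{CL}$, then*

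$$\frac{\rho}{C}\le\mathcal R\le C\sigma\rho,\qquad\text{where}\quad \rho=\min\Big\{1,\ \delta+\frac{L^2}{\sqrt{n\,\min\{n,\ln M\}^3}}\Big\}.$$

**Remark 3.1.** The population multiplies the effective local sample size by $\ln^3M$. This continues until $\ln M$ reaches $n$, after which further clients do not improve the rate. The lower bound holds already for $\kappa=4$.

**Corollary 3.2.** *Fix $K,d,B,\sigma$ and $w=1/(2K)$. Replace Assumption 2.1 by the condition that the law of $\mathbf c$ is at least one half of the uniform law on $\Delta^K$. There is a constant $C'$ such that, for $n\ge C'$ and $M\ge n^{C'}$,*

$$\mathcal R\asymp\frac{\ln^2n}{\sqrt{n\,\min\{n,\ln M\}^3}} .$$

*Here $C'$ and the implied constants depend on the fixed parameters.*

Thus the familiar rate $\sqrt{\ln n/n}$ is optimal when $M$ is a large fixed power of $n$. It improves to $(\ln n/n)^2$ with unlimited clients.

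## 4 Conclusion

Under a purity condition, the canonical models of a population can be recovered from local data sets whose size does not grow with $K$. They can be known far more accurately than any individual membership. We have given the optimal accuracy and an algorithm that attains it.

Several limitations remain. We have not optimized the constants or the polynomial threshold on $M$, and we report no experiments. Our running time is not polynomial when both $R$ and $\Theta^\top\Theta$ are ill conditioned. Corollary 3.1 is a statistical statement, and its signed weights can make training non-convex. Finally, model (1) does not cover the second PPFL architecture with a nonlinear link, or covariate shift beyond mixtures of sources.

## O1 Proof of Theorems

### O1.1 Proof of Theorem 2.1(a)

We first show that the filter produces a point near a vertex, and then that Select finds such points in a list. Call a nonzero $z\in\mathbb R^K$ *peaked at $k$* if $|z_j|\le|z_k|/2$ for all $j\ne k$.

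If $|z_k|=\|z\|_\infty$ and $c_k\ge1-\delta$, then $|z^\top\mathbf c|\ge(1-2\delta)\|z\|_\infty$. Assumption 2.1 therefore gives

$$z^\top Rz\ge\frac\alpha4\,\min_k\mathbb E[c_k]\;\|z\|_\infty^2 . \tag{O1}$$

In particular, $R$ is positive definite.

**Lemma O1.** *Let $m\ge100L$ and $\varepsilon=L^2/m^2\ge\delta$. For nonzero $z,a\in\mathbb R^K$ and $b>0$, put $h=\|z\|_\infty$ and $p=(a^\top\mathbf c)^2F_m(z^\top\mathbf c/b)$.*

*(a) If $b\le(1-5\varepsilon)h$, $|z_k|=h$ and $a=e_k$, then $\mathbb Ep\ge9\,a^\top Ra$.*

*(b) If $b\ge(1-6\varepsilon)h$, then $F_m(th/b)\le\alpha^{-8}$ for $|t|\le1$.*

*(c) Suppose $b\ge(1-6\varepsilon)h$, $\mathbb Ep\ge a^\top Ra$, and $z$ is peaked at $k$. Then $\beta=\mathbb E[p\,\mathbf c]/\mathbb Ep\in\Delta^K$ satisfies $\beta_k\ge1-18\varepsilon$.*

*Proof.* Note that $m^{-2}\le\varepsilon\le10^{-4}$ and $L\ge\ln16$.

(a) When $c_k\ge1-\delta$,
$$\frac{|z^\top\mathbf c|}{b}\ge\frac{1-2\varepsilon}{1-5\varepsilon}\ge1+3\varepsilon\ge\cosh(2L/m).$$
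By (2), $F_m(z^\top\mathbf c/b)\ge\big(\sinh(2L)/(2.1L)\big)^2\ge e^{2L}=\alpha^{-2}$ on this event. Hence
$$\mathbb Ep\ge(1-\delta)^2\alpha^{-1}\mathbb E[c_k]\ge9\,\mathbb E[c_k^2].$$

(b) We have $h/b\le1+8\varepsilon\le\cosh(4L/m)$. Apply (2).

(c) The first inequality in (2) gives
$$\mathbb E\big[p\,(1-(z^\top\mathbf c)^2/b^2)\big]\le m^{-2}a^\top Ra\le\varepsilon\,\mathbb Ep.$$
Thus $\mathbb E[p\,(z^\top\mathbf c)^2]\ge(1-13\varepsilon)h^2\,\mathbb Ep$. On the other hand, convexity and peakedness give
$$(z^\top\mathbf c)^2\le\sum_jc_jz_j^2\le h^2\big(1-\tfrac34(1-c_k)\big).$$
Together these yield $\frac34(1-\beta_k)\le13\varepsilon$. $\square$

**Lemma O2.** *Let $0<\eta\le1/200$, and let $\mathcal X$ be a finite subset of a $K$-dimensional space. Suppose that, in the coordinates of some basis, every point of $\mathcal X$ is within $\ell_1$ distance $\eta$ of $\Delta^K$, and every $e_k$ is within $\ell_1$ distance $\eta$ of some $y_k\in\mathcal X$. Then $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_1$ agree within a factor $1.01$. Moreover, Select$(\mathcal X,\eta)$ returns $K$ points, one within $\ell_1$ distance $10\eta$ of each $e_k$.*

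*Proof.* Points of $\mathcal X$ have $\ell_1$ norm at most $1+\eta$, so $\|x\|_1\le(1+\eta)\|x\|_{\mathcal X}$. The matrix $P=[y_1,\dots,y_K]$ satisfies $\|P-I\|_{1\to1}\le\eta$. Hence $\|x\|_{\mathcal X}\le\|P^{-1}x\|_1\le\|x\|_1/(1-\eta)$, which proves the first claim.

Next we show that $y_k$ is kept. Any $y\in\mathcal X$ with $\|y-y_k\|_{\mathcal X}\ge8\eta$ is within $\eta$ of a point $y'\in\Delta^K$ with $\|y'-e_k\|_1\ge5.9\eta$. On the simplex, $\|y'-e_k\|_1=2(1-y'_k)$ is affine, so this bound passes to convex combinations. The hull of all such $y$ is thus at $\ell_1$ distance at least $3.9\eta$ from $y_k$. Its distance in $\|\cdot\|_{\mathcal X}$ exceeds $3\eta$.

Conversely, every $x\in\mathcal X$ is within $\ell_1$ distance $2\eta$ of $\operatorname{conv}\{y_1,\dots,y_K\}$. It is therefore discarded unless $\|x-y_k\|_{\mathcal X}<8\eta$ for some $k$, in which case $\|x-e_k\|_1\le10\eta$. Kept points near the same vertex are at distance less than $1$, and those near different vertices are at distance greater than $1$. $\square$

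*Proof of Theorem 2.1(a).* By (1), $\mathbb E[X_1\otimes\dots\otimes X_j]=\mathbb E[(\Theta\mathbf c)^{\otimes j}]$ for $j\le n$. The client mean $\theta=\Theta\mathbf c$ therefore has the same moments up to degree $n$ in both populations. Its second moment is $\Theta R\Theta^\top$ with $R\succ0$, so the populations have the same $K$ and the same span.

Take $m=\lfloor\min\{(n-1)/2,\ L/\sqrt\delta\}\rfloor$ and $\varepsilon=L^2/m^2$. For small $\rho_\infty$ we have $m\ge100L$ and $\delta\le\varepsilon\le C\rho_\infty$. Put $\lambda_k(\theta)=e_k^\top\Theta^+\theta$ and
$$q_k=\lambda_k^2\,F_m\big(\lambda_k/(1-5\varepsilon)\big).$$
This polynomial has degree $2m\le n-1$ and is nonnegative everywhere. So the point $\mathbb E[q_k(\theta)\theta]/\mathbb E[q_k(\theta)]$ is the same in both populations and lies in both simplices. By Lemma O1(a) and (c), it is within $36\varepsilon$ of $\theta_k$ in $\|\cdot\|_\Theta$.

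Construct $K$ more points from $\Theta'$ in the same way. The list of $2K$ points satisfies Lemma O2 with $\eta=36\varepsilon$ in both bases. Select depends only on the list, so each of its outputs is within $10\eta$ of a vertex of each simplex, in the respective norm. The two norms agree on the span within a factor $1.01^2$. Hence $\operatorname{err}(\Theta',\Theta)\le21\eta$. $\square$

### O1.2 Proof of Theorem 3.1

The next lemma is the source of the exponent $3$ in the rate.

**Lemma O3.** *Let $f$ have degree at most $D\le r$, with $|f|\le H$ on $[-1,1]$. Let $\xi_1,\dots,\xi_r$ be i.i.d. with mean $t\in[-1,1]$ and variance at most $s^2$, where $s\ge1$. Then*

$$\mathbb E\tilde f(\xi)^2\le H^2\min\Big\{\exp\big(5(s^2D^4/r)^{1/3}\big),\ (e^5s^2)^D\Big\}.$$

*Proof.* We have
$$\tilde f(\xi)=\sum_{j=0}^D\frac{f^{(j)}(t)}{j!}\,\frac{S_j(\xi_1-t,\dots,\xi_r-t)}{\binom rj},$$
because both sides are symmetric, are affine in each variable, and agree on the diagonal. The terms are orthogonal in $L^2$, and the second moment of $S_j(\xi_1-t,\dots,\xi_r-t)$ is at most $\binom rjs^{2j}$.

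V. Markov's inequality (Rivlin, 1990) states that $|f^{(j)}|\le H\,T_D^{(j)}(1)$ on $[-1,1]$. Here
$$T_D^{(j)}(1)=\prod_{i=0}^{j-1}\frac{D^2-i^2}{2i+1}\le \frac{D^{2j}}{j!}.$$
Also $j!\binom rj\ge(r/e)^j$. Therefore
$$\mathbb E\tilde f^2\le H^2\sum_{j=0}^D\frac{(es^2D^4/r)^j}{j!^3}.$$
The first bound follows from $\sum_jy^j/j!^3\le\exp(3y^{1/3})$. For the second, first use $s^{2j}\le s^{2D}$, and then $D\le r$. $\square$

**The projection step.** Set $\gamma=\mu/(4Bd^2n^2)$, and suppose that $\hat\Sigma$ has entrywise error at most $\gamma$. Then $\|\hat\Sigma-\Sigma\|\le\mu/10$. By (O1), $\Sigma=\Theta R\Theta^\top$ has $K$ eigenvalues at least $\mu$, and the rest are zero. So Step 1 finds $K$, and $\hat\Omega\succeq0.9\mu I$.

Let $\Pi$ project onto the orthogonal complement of the span of $\Theta$. Since $\Pi V\hat\Omega=\Pi(\hat\Sigma-\Sigma)V$, we have $\|\Pi V\|\le1/9$. With $U=V^\top\Theta$, it follows that

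$$\tfrac89\hat\Omega\preceq URU^\top\preceq\tfrac{10}9\hat\Omega,\qquad \tfrac{80}{81}\Theta^\top\Theta\preceq U^\top U\preceq\Theta^\top\Theta,\qquad\|U^{-1}\|\le2 . \tag{O2}$$

We condition on this outcome of Step 1.

**Lemma O4.** *Let $m\le(n-1)/2$ and $\varepsilon$ be as in Lemma O1. Let $\|v\|=1$, $z=U^\top v$ and $h=\|z\|_\infty$. Suppose that Filter$(v,m)$ estimates all entries to within $\gamma$ at all thresholds $b\ge(1-6\varepsilon)h$. Then it stops at such a threshold, and $\mathbb EW\ge2$. The vector $\beta=\mathbb E[W\mathbf c]/\mathbb EW$ lies in $\Delta^K$, and*
$$\|\hat x-\Theta\beta\|_\Theta\le\varepsilon,\qquad\|U^{-1}V^\top\hat x-\beta\|_1\le\varepsilon .$$
*If $z$ is peaked at $k$, then $\|\beta-e_k\|_1\le36\varepsilon$.*

*Proof.* By conditional independence, $\mathbb E[W\mid\text{client}]$ is the function $p$ of Lemma O1 with $a=U^\top u$. Likewise, $\mathbb E[WX_3]=\Theta\,\mathbb E[p\,\mathbf c]$.

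If $u^\top\hat\Omega u=1$, then $a^\top Ra\in[8/9,10/9]$ and $\|u\|_1^2\le2d/\mu$. Uniformly over such $u$, both $\hat{\mathbb E}[W]$ and $\hat{\mathbb E}[WX_3]$ thus have error at most $\gamma'=1/(2B\sqrt d\,n^2)$.

By (O2), $1/(2\sqrt K)\le h\le B$. The grid therefore has a point in $[(1-6\varepsilon)h,(1-5\varepsilon)h]$. At that point, Lemma O1(a) gives $\max_u\mathbb EW\ge8$. So the filter stops there or earlier.

When it stops, $\mathbb EW\ge3-\gamma'\ge2\ge a^\top Ra$. Lemma O1(c) now gives the last claim. Finally, $\hat{\mathbb E}[W]\ge3$ implies
$$\|\hat x-\Theta\beta\|\le\frac{(1+B)\gamma'}3\le\frac1{2\sqrt d\,n^2}.$$
Both errors in the statement are at most $2\sqrt K$ times this quantity, hence at most $n^{-2}\le\varepsilon$. $\square$

*Proof of Theorem 3.1.* Suppose first that all estimates have the accuracy required above.

*Random directions.* By (O2), for one of the two Gaussian laws in Step 2, the vector $z=U^\top v$ before normalization has a covariance with condition number at most $2\kappa$. Rescale it so that $I\preceq\operatorname{Cov}(z)\preceq2\kappa I$. For each $k$ we can then write $z=z'+ge_k$ in law, where $g$ is standard normal and $z'$ is an independent centered Gaussian vector.

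Let $r_0=2\sqrt{\kappa\ln(4K)}$. A union bound gives $\mathbb P(\|z'\|_\infty\le r_0)\ge1/2$. If also $g\ge3r_0$, then $z$ is peaked at $k$. This has probability at least $K^{-O(\kappa)}$. With probability at least $0.999$, Step 2 therefore tries a peaked direction for every $k$.

At degree $\lceil100L\rceil$, the value of $\varepsilon$ lies in $[\delta,10^{-4}]$. By Lemma O4, $\mathcal X$ satisfies Lemma O2 in the basis $U$ with $\eta=1/200$. After relabeling, $P=U^{-1}[x_1,\dots,x_K]$ obeys $\|P-I\|_{1\to1}\le1/20$.

*Refinement.* The vector $U^{-\top}e_k$ is feasible in Step 4, so $\|v_k\|\le2$. For $z=U^\top v_k$,
$$\|P^\top z-e_k\|_\infty\le\tfrac1{20},\qquad\|P^\top z-z\|_\infty\le\tfrac1{20}\|z\|_\infty .$$
Hence $\|z-e_k\|_\infty\le2/19$. The normalized direction is peaked at $k$ and has $h\ge1/3$. Lemma O4 gives $\|\hat\theta_k-\theta_k\|_\Theta\le37L^2/m^2$.

*Number of clients.* Condition on the earlier groups and on the directions. For $b\ge(1-6\varepsilon)h$, apply Lemma O3 conditionally on the client, with
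$$f(t)=F_m(th/b),\qquad \xi_j=v^\top Y_{j+3}/h,\qquad r=n-3 .$$
Lemma O1(b) allows $H=\alpha^{-8}$. In Step 2, the degree is $O(L)$ and we may take $s=2\sigma\sqrt K$. In Step 4, we may take $s=3\sigma$. So $\mathbb E[G^2\mid\text{client}]$ is at most $\alpha^{-16}(\sigma K)^{CL}$ in Step 2 and at most $\alpha^{-16}\Gamma_m$ in Step 4. The factors from $Y_1,Y_2,X_3$ multiply the second moment of each entry by at most $(B^2+\sigma^2)^3$.

From $N$ i.i.d. copies of a variable $\xi$, the median of means with $O(\ln(1/\zeta))$ blocks has error at most $C\sqrt{\mathbb E[\xi^2]\ln(1/\zeta)/N}$, except with probability $\zeta$ (Lugosi and Mendelson, 2019). There are at most $\Lambda^CK^{C\kappa}$ entries in total. The logarithm of this number and $1/\gamma$ are both at most $\Lambda^C$. By a union bound, the stated $M$ gives all the required estimates with probability at least $0.999$.

Finally, the algorithm evaluates polynomials and solves eigenvalue problems, linear programs and convex quadratic programs. Their number and size are $\operatorname{poly}(M,\Lambda)K^{O(\kappa)}$. $\square$

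*Proof of Corollary 3.1.* Let $\beta$ be as in Lemma O4, and put $\mathcal L_\beta=\sum_j\beta_j\mathcal L_j$. Conditional independence gives $\mathbb E[W_k\ell(f,Z_3)]=\mathbb E[W_k]\,\mathcal L_\beta(f)$. By symmetrization and the finite-class maximal inequality, the expected uniform deviation of the empirical average is at most
$$2\sqrt{2\,\mathbb E[W_k^2]\ln(2|\mathcal F|)/M'} .$$
Since $\mathbb EW_k\ge2$, this also bounds the expected excess of $\hat f_k$ under $\mathcal L_\beta$. The preceding proof gives $\mathbb EW_k^2\le\Lambda^C\Gamma_m$. To conclude, use $|\mathcal L_\beta-\mathcal L_k|\le1-\beta_k\le18L^2/m^2$. $\square$

### O1.3 Proof of Theorem 2.1(b) and Theorem 3.2

Let $P_\circ$ be the uniform distribution on $[K]$. For $0\le\varepsilon\le1/4$, let $\mathcal S_\varepsilon$ be the simplex spanned by the sources
$$P_\circ+\tfrac{1+\varepsilon}2(e_k-P_\circ),\qquad k\in[K].$$
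Take $\phi(j)=2e_j$, padded with zeros if $d>K$. The canonical models are the columns of
$$\Theta_\varepsilon=(1+\varepsilon)I+\tfrac{1-\varepsilon}K\mathbf 1\mathbf 1^\top .$$
Its singular values lie in $[1,2]$, its columns have norm at most $2$, and (1) holds with $\sigma=2$. Every column of $\Theta_\varepsilon$ is at Euclidean distance at least $\varepsilon/\sqrt2$ from every column of $\Theta_0$. The next lemma hides clients that lie outside $\mathcal S_0$.

**Lemma O5.** *Let $1\le D\le n$ be an integer, $\omega=\frac14\sqrt{D/n}$ and $0<\varepsilon\le\omega$. For every probability measure $\tau$ on $\mathcal S_\varepsilon\setminus\mathcal S_0$, there are probability measures $\nu_0$ on $\mathcal S_0$ and $\nu_1$ on $\mathcal S_\varepsilon$ with*
$$\nu_1\ge e^{-2D\sqrt{\varepsilon/\omega}}\,\tau,\qquad \mathrm{TV}\Big(\int P^{\otimes n}d\nu_0,\ \int P^{\otimes n}d\nu_1\Big)\le2^{-D}.$$
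*The distance is zero if $D=n$. If $\tau$ is invariant under permutations of $[K]$, so are $\nu_0$ and $\nu_1$.*

*Proof.* We give a permutation-equivariant construction for a point mass. The general case follows by integrating over $\tau$.

Write the point as $P_{t_*}$, where $P_t=P_\circ+t(Q-P_\circ)$, $Q$ lies on the boundary of $\mathcal S_0$, and $1<t_*\le1+\varepsilon$. Let $t_0,\dots,t_D$ be the Chebyshev extreme points of $[1-\omega,1]$. Lagrange interpolation gives weights $a_j$ with $f(t_*)=\sum_ja_jf(t_j)$ whenever $\deg f\le D$. They sum to one and alternate in sign. Hence
$$\sum_j|a_j|=T_D\big(1+2(t_*-1)/\omega\big)\le e^{2D\sqrt{\varepsilon/\omega}} .$$

Put $A=\sum_ja_j^+=1+\sum_ja_j^-$. Let $\nu_0$ give mass $a_j^+/A$ to $P_{t_j}$. Let $\nu_1$ give mass $a_j^-/A$ to $P_{t_j}$ and mass $1/A$ to $P_{t_*}$. This proves the first inequality. Under both measures $|t-1|\le\omega$, and the moments of $t$ agree up to degree $D$.

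The density of $P_t$ relative to $Q$ is $1+(t-1)\xi$, where $\xi=1-P_\circ/Q$. We have $\mathbb E_Q\xi=0$, and $|\xi|\le1$ because $Q\ge P_\circ/2$. So the density of $P_t^{\otimes n}$ is
$$\sum_{j=0}^n(t-1)^jS_j\big(\xi(Z_1),\dots,\xi(Z_n)\big),$$
and its terms are orthogonal in $L^2(Q^{\otimes n})$. The squared $L^2$ distance between the two mixture densities is at most
$$\sum_{D<j\le n}4\omega^{2j}\binom nj\le4\sum_{j>D}(e/16)^j\le\tfrac43\,4^{-D}.$$
The sum on the left is empty if $D=n$. Total variation is at most half the $L^2$ distance. $\square$

**Two pairs of populations.** Let $\upsilon$ be uniform on the vertices of $\mathcal S_0$.

*First pair.* Apply Lemma O5 with
$$\varepsilon=\omega\min\{1,\ L^2/(16D^2)\} \tag{O3}$$
and with $\tau$ uniform on the vertices of $\mathcal S_\varepsilon$. Then $\nu_1\ge\sqrt\alpha\,\tau$. Draw client distributions from $\frac12(\upsilon+\nu_0)$ with canonical models $\Theta_0$, or from $\frac12(\upsilon+\nu_1)$ with canonical models $\Theta_\varepsilon$. By symmetry, $\mathbb E[c_k]=1/K$ in both populations. Each vertex has mass at least $\sqrt\alpha/(2K)\ge\alpha/K$. So Assumptions 2.1 and 3.1 hold.

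*Second pair.* For $\delta>0$, draw client distributions from $\upsilon$ and take $\varepsilon=\delta$. A vertex of $\mathcal S_0$ has a membership coordinate at least $1/(1+\delta)\ge1-\delta$ in $\mathcal S_\delta$. The same data thus satisfy both assumptions with either $\Theta_0$ or $\Theta_\delta$.

*Proof of Theorem 2.1(b).* Take $D=n$ in the first pair. Within each pair the data laws are then identical. Since $\|x\|\le2\|x\|_{\Theta_0}$, the error between the two sets of canonical models is at least $\varepsilon/3$. The larger of the two values of $\varepsilon$ is at least $\rho_\infty/C$. $\square$

*Proof of Theorem 3.2.* For the lower bound, take $D=\min\{n,\lceil\log_2(10M)\rceil\}$. Within each pair, the laws of all $M$ data sets are within $0.1$ in total variation.

No estimate has error at most $\varepsilon/6$ for both members of a pair. Otherwise a column of $\Theta_0$ and a column of $\Theta_\varepsilon$ would be within $2\varepsilon/3<\varepsilon/\sqrt2$ of each other. The two success events are disjoint, so they cannot both have probability $0.9$. Hence $\mathcal R\ge\varepsilon/6$.

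If $D=n$, then (O3) equals $\frac14\min\{1,L^2/(16n^2)\}$. Otherwise $D\ge L$, because $M\ge1/\alpha$, and (O3) equals $L^2/(64\sqrt{nD^3})$. In both cases $D\le C\min\{n,\ln M\}$. Together with the second pair, this gives $\mathcal R\ge\rho/C$.

For the upper bound, choose
$$m=\Big\lfloor\min\Big\{\frac{n-1}2,\ \frac1{C_1}\Big(\frac{n\ln^3M}{\sigma^2}\Big)^{1/4},\ \frac L{\sqrt\delta}\Big\}\Big\rfloor ,$$
where the universal constant $C_1$ is large enough that $\Gamma_m\le\sqrt M$. If $m\ge100L$, Theorem 3.1 applies and gives error at most $C\sigma\rho$. Otherwise $\sigma\rho\ge1/C$, and the estimate $\hat\Theta=0$ has error $1$. $\square$

*Proof of Corollary 3.2.* Under the uniform law, $\mathbb P(c_k\ge1-\delta)=\delta^{K-1}$. Assumption 2.1 therefore holds with $\delta=n^{-2}$ and $\alpha=\frac12\delta^{K-1}$. Theorem 3.2 gives the upper bound.

For the lower bound, keep the same $D$ and use (O3) with $\frac12\ln n$ in place of $L$. Then $\varepsilon=\ln^2n/(256\sqrt{nD^3})$. Now let $\upsilon$ be uniform on $\mathcal S_0$, and let $\tau$ be uniform on $\mathcal S_\varepsilon\setminus\mathcal S_0$. The uniform law on $\mathcal S_\varepsilon$ is $(1-q)\upsilon+q\tau$, where $q=1-(1+\varepsilon)^{1-K}\le K\varepsilon$.

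Lemma O5 gives $\nu_1\ge n^{-1/4}\tau\ge q\tau$ for large $n$. So both $\frac12(\upsilon+\nu_0)$ and $\frac12(\upsilon+\nu_1)$ belong to the class, with canonical models $\Theta_0$ and $\Theta_\varepsilon$ respectively. The same two-point argument gives $\mathcal R\ge\varepsilon/6$. $\square$
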